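# Minimax regression on the infinite past of a random field read at a few moving sites

Claude

*Autonomous unpublished manuscript*

## Abstract

When a spatio-temporal response is regressed on the whole past of a field, the covariate is never observed: at each time the field is read at a few changing sites, or not at all. We determine the minimax integrated squared error for the mean function, given one such record of length $n$. We assume exact readings at uniform random sites, and independent site counts with a common log-concave law. We also assume polynomial moment contraction and a mean with $k$ bounded derivatives in a sufficiently discounted norm. The rate is a power of $N_n$, the order of the *largest* count, capped at $\log n$. For fields of arbitrary unknown law that are bounded in $C^\beta([0,1]^d)$, it is $N_n^{-2k\beta/d}$. Under Gaussian domination and Hilbert–Schmidt derivative bounds, it is $N_n^{-2k(1+\beta/d)}$. One estimator attains both rates, and both classes contain nonlinear autoregressions of infinite order. In particular, geometric counts with any fixed mean give the same rate as complete observation of every field. In contrast, a fixed pool of stations has an error floor whose order does not improve with $k$.

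## 1 Introduction

Environmental and sports records seldom follow a fixed design. Monitors fail, survey locations move, and the number of shots varies between matches. With such data in view, Roy, Deb, Karmakar and Roy (2026) proposed the model
$$Y_t(s)=\mu(X_t,s)+\sigma(X_t,s)\epsilon_t(s),\qquad s\in\mathcal S=[0,1]^d, \tag{1}$$
with an infinite-dimensional covariate $X_t$. They studied a kernel estimator under polynomial moment contraction (PMC). Their theory treats $X_t$ as known, and requires the sites to become dense at every observation time.

In their pollution example, however, the covariate is the history of the monitored fields, so it is observed just as incompletely as the response. We therefore take
$$X_t=(w_1Z_{t-1},w_2Z_{t-2},\dots),$$
where the $w_j$ are discount weights and $Z_t$ is a random field, possibly $Y_t$ itself. The data are
$$\mathcal D=\{(t,s_{tl},Y_t(s_{tl}),Z_t(s_{tl})):1\le t\le n,\ 1\le l\le n_t\}. \tag{2}$$
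The counts $n_t$ may be small, and a zero count is a gap in time. We ask how well $\mu$ can be learned from (2), and which feature of the design decides this.

For the usual count distributions, the deciding feature is the largest count. Fewer than one reading per time point on average can give the same rate as complete observation, even though $\mu$ is nonlinear and has infinite memory.

### 1.1 Existing literature and our contribution

Hong and Linton (2020) studied kernel regression of infinite order. Mas (2012) and Meister (2016) gave lower bounds for functional regression, and Adcock, Maier and Parhi (2025) for Lipschitz operators. The closest sharp result is due to Liu (2026). For iid inputs with a known Gaussian or uniform product law and eigenvalues $j^{-2a}$, Liu obtains the squared risk $(\log n)^{-(2a+1)}$ for scalar Lipschitz functions, and notes that correlated non-Gaussian inputs need other tools. In all these works the covariate is completely observed.

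For discretely observed curves, Cai and Yuan (2011) compared common and independent designs for estimating the mean, and Yan and Yao (2026) treated linear regression. Forzani, Fraiman and Llop (2016) considered nonparametric regression on discretely sampled curves.

Under the assumptions of Section 2.1, our contributions are the following.

- **(a)** For every sequence of counts, we estimate the characteristic functional of the history with exponentially small error on a growing set of frequencies. This gives an estimator of $\mu$ that needs no knowledge of the law of the fields.
- **(b)** We give lower bounds for every sequence of counts, valid even for adaptively chosen sites, and separate lower bounds for fixed stations.
- **(c)** We show that the upper and lower bounds match for iid log-concave counts, for every integer smoothness $k$, both with and without Gaussian structure.

Several ingredients are borrowed. Unbiased estimation of Taylor terms by independent probes appears in Beskos et al. (2006) and, for learning, in Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). The adaptive partition is that of Birman and Solomyak (1967), and the Fourier classes follow Barron (1993). The wave-equation treatment of spectral multipliers follows Cheeger, Gromov and Taylor (1982). Bizeul and Klartag (2025, 2027) study dimension-free polynomial approximation under log-concave laws. Parity-type obstructions to learning from a few coordinates go back to Ben-David and Dichterman (1998). Liu (2026) also converts Gaussian coordinates to uniform angles in a lower bound.

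### 1.2 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal S)$, of its finite powers, and of $\mathcal X=\ell^2(L^2(\mathcal S))$. The volume of a cube $Q$ is $|Q|$. The Sobolev and Hölder spaces on $\mathcal S$ are $H^\alpha$ and $C^\beta$. The truncation of $y$ to $[-A,A]$ is $[y]_A$, and $\Phi=1-\bar\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between lines. They depend only on the weights and the parameters $d,\alpha,k,\tau,\varrho,L$ below, never on the counts.

## 2 Nonparametric estimation

### 2.1 Mathematical framework

Fix $\alpha>d/2$ and an integer $k\ge1$, and put
$$a=\alpha/d,\qquad \beta=\alpha-d/2,\qquad \theta_H=k(2a-1),\qquad \theta_G=k(2a+1).$$
The weights satisfy $w_1=1$ and $0<w_j=O(j^{-\tau})$, where $2\tau-1>\theta_G$. Geometric discounting always qualifies.

The fields have continuous paths. Unless stated otherwise, the counts are deterministic, and the sites are iid uniform on $\mathcal S$ and independent of the fields. We make two standing assumptions.

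**(A1)** We have $\mathbb E[Y_t(s)\mid X_t]=\mu(X_t,s)$ and $\mathbb E\|Y_t\|^2\le L^2$. For each $s$, the function $\mu(\cdot,s)$ is $C^k$ on $\mathcal X$, and its derivatives of orders $0,\dots,k$ have operator norm at most $L$. Also $|\mu(x,s)-\mu(x,s')|\le L|s-s'|^\varrho$, where $\varrho\in(0,1]$.

**(A2)** We have $(Y_t,Z_t)=G(\dots,\zeta_{t-1},\zeta_t)$ for iid $\zeta_t$. With the superscript $(m)$ denoting conditional expectation given $\zeta_{t-m},\dots,\zeta_t$,
$$\mathbb E\|Y_t-Y_t^{(m)}\|+\mathbb E\|Z_t-Z_t^{(m)}\|\le Lm^{-\varrho},\qquad m\ge1.$$

Assumption (A2) is a PMC condition with an arbitrarily small exponent. We add one of two spatial conditions.

**(H)** Almost surely, $\|Z_t\|_{C^\beta}\le L$.

**(G)** The derivative bounds in (A1) hold in Hilbert–Schmidt norm. For every $J$, the law of $(Z_{-1},\dots,Z_{-J})$ is bounded above by a measure $e^V\gamma$, where:

- $\gamma$ is centered Gaussian, and its Cameron–Martin unit ball lies in the ball of radius $L$ in $(H^\alpha)^J$;
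- $V$ is $L\sqrt J$-Lipschitz on $L^2(\mathcal S)^J$, and $\int e^Vd\gamma\le L$.

Let $\mathcal M_H$ and $\mathcal M_G$ be the resulting classes of models, and let $\bullet$ stand for $H$ or $G$. Neither $\gamma$ nor $V$ is known. Examples are given in Section 4. With $X^*$ an independent copy of $X_0$, the risk is
$$\mathcal R(\hat\mu)=\mathbb E\int_{\mathcal S}|\hat\mu(X^*,s)-\mu(X^*,s)|^2ds .$$

Two integers summarize the counts. A *pattern of order $N$* is a vector $(K_0,\dots,K_N)$ of nonnegative integers with sum at most $N$. It *occurs* at $t\in\{N+1,\dots,n\}$ if $n_{t-j}\ge K_j$ for all $j$. Define
$$\begin{aligned}
N_-&=\max\{N\ge1:\text{every pattern of order $N$ occurs at least $e^N$ times}\},\\
N_+&=\min\{N\ge1:\#\{t:n_t\ge N\}\le e^N\},
\end{aligned}$$
with $N_-=1$ if the first set is empty. Then $N_-\le N_+\le1+\log n$.

### 2.2 Estimation methodology

Let $N$ be a tuning integer and $J=\lceil N^{\theta_G/(2\tau-1)}\rceil$. Divide $\mathcal S$ into equal cubes $B$ of side $1/\lceil N^{C_0}\rceil$. Let $\mathcal V\subset\mathcal X$ consist of the histories that vanish after lag $J$ and are constant on each $B$. Its dimension is $D\le N^C$, and $\Pi$ denotes the orthogonal projection onto it. In the orthonormal basis of normalized indicators, put
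$$\mathcal U=\{u\in e^{-N}\mathbb Z^D:\|u\|\le N^{a+1/2}\}.$$
Let $\mathcal Q$ be the set of functions
$$q(x)=\sum_{u\in\mathcal U,\ \|u\|\le N^{a+1/2}/2}c_ue^{\mathrm i\langle u,x\rangle},\qquad \sum_u|c_u|\le e^{N/4}.$$

Write $\mu_B(x)$ for the average of $\mu(x,\cdot)$ over $B$. Least squares over $\mathcal Q$ involves the fields only through
$$\phi_0(u)=\mathbb Ee^{\mathrm i\langle u,X_t\rangle},\qquad \phi_B(u)=\mathbb E\big[\mu_B(X_t)e^{\mathrm i\langle u,X_t\rangle}\big],\qquad u\in\mathcal U.$$
Both have the form $\mathbb E[U_te^{\mathrm i\langle u,X_t\rangle}]$, with $U_t=1$ or $U_t=Y_t(s_{t1})1_B(s_{t1})/|B|$.

To estimate them, we interpolate each field at some sites, called *anchors*. Further sites, called *probes*, correct for the interpolation error.

Fix interior points of $\mathcal S$ that are unisolvent for polynomials of degree less than $\alpha$. Surround them by small disjoint *marked cubes*, so that interpolation at any choice of one point per marked cube is uniformly bounded in the supremum norm. Scaling defines marked cubes in every dyadic cube.

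> **Algorithm 1: estimating $\phi_0(u)$ or $\phi_B(u)$.**
>
> 1. For $j\le J$, put $v_j=w_ju_j$ and $N_j=1+Nw_j^{2/(2a+1)}$. Starting from $\mathcal S$, split a dyadic cube $Q$ into its $2^d$ children whenever $|Q|^{2a-1}\int_Qv_j^2>N_j$. Call the final partition $\mathcal P_j$, and let $b_j$ be its number of marked cubes.
>
> 2. Let $E_t$ be the event that, for each $j$, the first $b_j$ sites at time $t-j$ fall one in each marked cube. Its probability $\pi$ is known. On $E_t$, let $\tilde Z_j$ be the piecewise polynomial interpolant of $Z_{t-j}$ at these anchors. Put $\Delta_0=\sum_j\langle v_j,\tilde Z_j\rangle$.
>
> 3. For $\mathbf r=(r_1,\dots,r_J)$ with nonnegative integer entries summing to at most $R$, let $\Delta_{j1},\dots,\Delta_{jr_j}$ be the values of $v_j(Z_{t-j}-\tilde Z_j)$ at the next $r_j$ sites of time $t-j$. Put
> $$\Psi_t=\frac{1_{E_t}}{\pi}e^{\mathrm i\Delta_0}\prod_j\frac{\mathrm i^{r_j}\Delta_{j1}\cdots\Delta_{jr_j}}{r_j!},\qquad T_t=\prod_j\prod_{l\le r_j}\Big(1+\frac{|\Delta_{jl}|}{r_j}\Big).$$
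>
> 4. Pad $(1,b_1+r_1,\dots,b_J+r_J)$ with zeros to a pattern of order $N_-$. Average $[U_t]_{\Theta^2}\Psi_t\min(1,\Theta/T_t)$ over every $(m+J+1)$-th occurrence of this pattern.
>
> 5. Sum these averages over $\mathbf r$ to obtain $\hat\phi_0(u)$ or $\hat\phi_B(u)$.

Different Taylor terms use different time points. Each term needs only $O(N)$ readings in its entire window of $J$ lags, which is what makes small average counts sufficient.

Finally, let $\hat q_B$ minimize over $\mathcal Q$ the criterion
$$\operatorname{Re}\Big\{\sum_{u,u'}c_u\bar c_{u'}\hat\phi_0(u-u')-2\sum_uc_u\hat\phi_B(u)\Big\}, \tag{3}$$
and set $\hat\mu(x,s)=[\operatorname{Re}\hat q_B(x)]_L$ for $s\in B$.

### 2.3 Choice of the tuning parameters

We take
$$N=\lfloor c_0N_-\rfloor,\qquad R=\lceil C_1N\rceil,\qquad \Theta=e^{C_2N},\qquad m=\lceil e^{N_-/2}\rceil .$$
The constants $C_0,C_1,C_2$ are chosen large, in this order, and then $c_0$ is chosen small. One choice serves both classes. If $N_-$ is below a suitable constant, we set $\hat\mu=0$.

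## 3 Asymptotic properties

### 3.1 Upper bound for arbitrary counts

The first result gives the accuracy of Algorithm 1.

**Theorem 1.** *For every model in $\mathcal M_H\cup\mathcal M_G$ and every count sequence with $N_-\ge C$,*
$$\mathbb E\max_{u\in\mathcal U,\,B}\big\{|\hat\phi_0(u)-\phi_0(u)|+|\hat\phi_B(u)-\phi_B(u)|\big\}\le Ce^{-N}.$$

The second shows that these frequencies suffice.

**Theorem 2.** *For every model in $\mathcal M_\bullet$, every $N\ge C$ and every $B$,*
$$\inf_{q\in\mathcal Q}\mathbb E|q(X_0)-\mu_B(X_0)|^2\le CN^{-\theta_\bullet}.$$

Together they bound the risk.

**Theorem 3.** *For every count sequence, $\sup_{\mathcal M_\bullet}\mathcal R(\hat\mu)\le CN_-^{-\theta_\bullet}$.*

The volatility in (1) can be treated in the same way. Suppose that $\epsilon_t(s)$ is standardized and independent of $X_t$, and that $(Y_t^2,Z_t)$ also satisfies the assumptions. Estimating $\mu^2+\sigma^2$ from $Y_t^2$ and subtracting $\hat\mu^2$ then estimates $\sigma^2$ with the same risk bound.

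### 3.2 Lower bounds

**Theorem 4.** *Suppose that $L$ exceeds a constant depending only on the other parameters.*

*(i) Let $N\ge N_+$ be an integer. There is a finitely supported prior on $\mathcal M_\bullet$, depending on the counts only through $N$, under which every estimator has average risk at least $cN^{-\theta_\bullet}$. This holds even if each site is chosen using all earlier readings, and the fields are completely observed whenever $n_t\ge N$.*

*(ii) For estimators that use at most the first $e^N$ lags of their argument $x$, the prior in (i) can be supported on autoregressions, that is, on models with $Y=Z$.*

*(iii) If all sites belong to a fixed set of $p$ stations, then for every $n$ the minimax risk is at least $cp^{-(2a-1)}$ over $\mathcal M_H$, and at least $cp^{-2a}$ over $\mathcal M_G$.*

The restriction in (ii) is there because, in an autoregression, the infinite test history $X^*$ is itself an infinite training sample. Our estimator satisfies it.

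### 3.3 The minimax rate under random counts

Now let the counts be iid and independent of the fields and sites, with tail $\bar\nu(i)=\mathbb P(n_t\ge i)$. Their law may depend on $n$ and need not be known. Assume that
$$\bar\nu(i+j)\le\bar\nu(i)\bar\nu(j),\qquad i,j\ge0. \tag{4}$$
Every log-concave law satisfies (4), since its tail is log-concave and $\bar\nu(0)=1$. Put
$$N_n=\min\{N\ge1:n\bar\nu(N)\le e^N\}.$$

**Theorem 5.** *With $L$ as in Theorem 4, and uniformly over count laws satisfying (4),*
$$\inf_{\tilde\mu}\sup_{\mathcal M_H}\mathcal R(\tilde\mu)\asymp N_n^{-k(2a-1)},\qquad \inf_{\tilde\mu}\sup_{\mathcal M_G}\mathcal R(\tilde\mu)\asymp N_n^{-k(2a+1)}.$$
*The estimator $\hat\mu$ attains both rates. With probability tending to one,*
$$N_n\asymp1+\min\Big(\max_{t\le n}n_t,\ \log n\Big).$$

Evaluating the tails gives the following cases.

| Law of the counts | Order of $N_n$ |
|---|---|
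| Binomial with $n_0$ trials and fixed success probability in $(0,1]$ | $\min(n_0,\log n)$ |
| Poisson with fixed positive mean | $\log n/\log\log n$ |
| Geometric with fixed positive mean | $\log n$ |

By Theorem 4(i), complete observation of every field cannot improve on the last row. For a fixed law satisfying (4), uniformly consistent estimation is possible exactly when the counts are unbounded.

To match the last row, a fixed pool needs at least $c(\log n)^k$ stations in $\mathcal M_H$, and at least $c(\log n)^{k+k/(2a)}$ in $\mathcal M_G$. This is so even if every station always reports.

## 4 Examples: Nonlinear autoregressive fields

Let $Y=Z$ in (1), with iid centered innovations and $\mathbb E\|\sigma(0,\cdot)\epsilon_0\|<\infty$. Suppose that
$$\mathbb E\big\|\mu(x,\cdot)-\mu(x',\cdot)+\{\sigma(x,\cdot)-\sigma(x',\cdot)\}\epsilon_0\big\|\le\kappa_0\|x-x'\|,\qquad \kappa_0\sum_jw_j<1. \tag{5}$$
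Then (1) has a stationary causal solution with a finite first moment (Doukhan and Wintenberger, 2008).

**Proposition 1.** *For suitable $L$ and $\varrho$, this solution has the following properties.*

*(i) It satisfies (A2).*

*(ii) It satisfies (H) if $\mu(x,\cdot)$, $\sigma(x,\cdot)$ and $\epsilon_t$ are uniformly bounded in $C^\beta$.*

*(iii) Suppose that $\sigma=1$ and that $\epsilon_t$ is Gaussian, with covariance operator $\mathsf C$ and Cameron–Martin space continuously embedded in $H^\alpha$. If $\mu(x,\cdot)=\mathsf Cb(x)$ for a bounded Lipschitz map $b:\mathcal X\to L^2(\mathcal S)$, then the domination condition in (G) holds.*

Thus, when $\mu$ has the required smoothness, $\mathcal M_H$ includes heteroscedastic autoregressions with no restriction on the shape of the innovation law. The class $\mathcal M_G$ includes integro-difference equations driven by Matérn noise, whose stationary laws are generally not Gaussian.

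## 5 Conclusion

We have found the minimax rate for model (1) in two classes where the covariate is an incompletely observed infinite history. Under (4), only the upper tail of the counts matters.

The results have several limits. The risk measures knowledge of $\mu$ at a complete history, so a forecast made from sparse readings incurs a further error. Covariate readings are exact, and the upper bound excludes preferential sampling. The estimator uses the class constants and searches $\exp(N^C)$ frequencies, so it is not a practical algorithm. For fixed stations we prove only a lower bound. Finally, $N_-$ and $N_+$ can differ greatly for schedules such as isolated complete surveys, and we do not determine the rate there.

# Supplementary material

## S.1 Auxiliary results

### S.1.1 Change of measure and discretization

Under (G), Jensen's inequality gives $\int Vd\gamma\le\log L$, and Gaussian concentration gives $\int e^{2V}d\gamma\le e^{CJ}$. Hence, for $F\ge0$,
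$$\mathbb EF(Z_{-1},\dots,Z_{-J})\le\int Fe^Vd\gamma\le e^{CJ}\|F\|_{L^2(\gamma)}. \tag{S.1}$$

Put $\beta'=\min(\beta,1)/2$, so that $H^\alpha\subset C^{\beta'}$. In both classes $\mathbb E\|Z_0\|^2\le C$, and averaging over cubes of side $\delta$ changes $Z_0$ by at most $C\delta^{\beta'}$ in root mean square. Under (G), this follows from the pointwise variances under $\gamma$ and (S.1) with $J=1$. Also $\sum_{j>J}w_j^2\le CN^{-\theta_G}$. For large $C_0$ we therefore have
$$\mathbb E\|X_0-\Pi X_0\|^2\le CN^{-\theta_G},\qquad |\mu(x,s)-\mu_B(x)|^2\le CN^{-\theta_G}\quad(s\in B). \tag{S.2}$$
Under (H), the first bound holds almost surely, without the expectation.

### S.1.2 Entire functions as Fourier integrals

Put $\chi_r(y)=e^{-y}\sum_{l\le r}y^l/l!$. The Chernoff bound for a Poisson variable, and the inequality $|y|^l\le2^r(|y|/2)^l$ for $l\le r$, give
$$0\le1-\chi_r(y)\le e^{-r/33+y/32}\quad(y\ge0),\qquad |\chi_r(y)|\le2^re^{-\operatorname{Re}y+|y|/2}\quad(y\in\mathbb C). \tag{S.3}$$

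**Lemma 1.** *Let $A,M\ge1$ and $\varsigma_1,\dots,\varsigma_p\ge h>0$, with $p+\sum_i\log(\varsigma_i/h)\le AM$. Put $W(x)=\sum_ix_i^2/\varsigma_i^2$. Let $G$ be entire on $\mathbb C^p$, with*
$$|G(x+\mathrm iy)|\le\exp\{AM+W(x)/4+A|y|^2/h^2\}.$$
*Then there is a complex measure $\nu$ on $\{|u|\le C_A\sqrt M/h\}$, of total variation at most $e^{C_AM}$, such that*
$$\Big|G(x)-\int e^{\mathrm iu\cdot x}\nu(du)\Big|\le e^{-AM}\big\{1+|G(x)|e^{W(x)/32}\big\},\qquad x\in\mathbb R^p.$$

*Proof.* Let $G_1=G\,\chi_r(W)$ with $r=\lceil33AM\rceil$. By (S.3), $|G-G_1|\le e^{-AM}|G|e^{W/32}$ on $\mathbb R^p$, and
$$|G_1(x+\mathrm iy)|\le\exp\{C_AM-W(x)/4+(A+2)|y|^2/h^2\}.$$
Shifting the contour in the Fourier transform, and optimizing over $y$, gives
$$|\hat G_1(u)|\le e^{C_AM}\Big(\prod_i\varsigma_i\Big)e^{-h^2|u|^2/(4A+8)}.$$
Hence $\int|\hat G_1(u)|e^{h^2|u|^2/(8A+16)}du\le e^{C_AM}$. Restricting the inversion integral to a ball whose radius is a large multiple of $\sqrt M/h$ changes $G_1$ by at most $e^{-AM}$. ∎

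### S.1.3 A weighted Jackson inequality

Let $\gamma_p$ be the standard Gaussian measure on $\mathbb R^p$, and let $\ell_1,\dots,\ell_p>0$. Put
$$\mathcal L=\sum_i\ell_i(-\partial_i^2+\xi_i\partial_i),\qquad \Gamma(f,g)=\sum_i\ell_i\,\partial_if\,\partial_ig,\qquad \|g\|_V^2=\int|g|^2e^Vd\gamma_p,$$
$$D_j(g)=\sum_{i_1,\dots,i_j}\ell_{i_1}\cdots\ell_{i_j}\|\partial_{i_1}\cdots\partial_{i_j}g\|_V^2 .$$
The normalized Hermite polynomials satisfy $\mathcal LH_\kappa=(\ell\cdot\kappa)H_\kappa$.

**Lemma 2.** *Let $0<\varepsilon<1$ and $M\ge M_0(\varepsilon)$. Suppose that $k\max_i\ell_i\le M/16$, and that $V$ is Lipschitz with $\Gamma(V,V)\le M^{1-\varepsilon}$. There is a function $\Lambda:[0,\infty)\to[0,1]$, with $\Lambda(y)\le2ke^{-8y}$ for $y\ge4M$, such that every $g\in C_b^k(\mathbb R^p)$ satisfies*
$$\|g-\Lambda(\mathcal L)g\|_V^2\le C_{\varepsilon,k}\sum_{j=0}^kM^{-j}e^{-4M(k-j)}D_j(g).$$

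*Proof.* It suffices to treat polynomials $g$. Indeed, if $V$ is bounded above, the inequality extends by density in $W^{k,2}(\gamma_p)$. Truncating $V$ from above and using monotone convergence removes that restriction.

*Step 1: propagation.* Let $S=M^{(1-\varepsilon)/2}$ and $v=\cos(t\sqrt{\mathcal L})g$. Define $\mathcal E(t)=\int\{\dot v^2+\Gamma(v,v)\}e^Vd\gamma_p$. Integration by parts gives
$$\mathcal E'=-2\int\dot v\,\Gamma(v,V)e^Vd\gamma_p\le S\mathcal E .$$
Since $\mathcal E(0)=D_1(g)$, we obtain
$$\|\cos(t\sqrt{\mathcal L})g-g\|_V\le|t|e^{S|t|/2}D_1(g)^{1/2}.$$

For $b\ge0$ we use the Bessel identity (Gradshteyn and Ryzhik, 2007, 6.677)
$$\frac{\sin(t\sqrt{y^2+b})}{\sqrt{y^2+b}}=\int_0^t\mathsf J_0\big(\sqrt{b(t^2-s^2)}\big)\cos(sy)\,ds .$$
Differentiate in $t$ and use $|\mathsf J_0'(x)|\le|x|/2$. This writes $\cos(t\sqrt{y^2+b})$ as an integral of $\cos(sy)$ against a signed measure on $[0,|t|]$ of variation at most $1+bt^2/2$. Subtracting the same formula at $y=0$ yields
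$$\|\cos(t\sqrt{\mathcal L+b})g-\cos(t\sqrt b)g\|_V\le(1+bt^2)|t|e^{S|t|/2}D_1(g)^{1/2}. \tag{S.4}$$

*Step 2: the multiplier.* Choose $\vartheta<1$ with $(1-\varepsilon)(2-\vartheta)<\vartheta$. By Ingham's (1934) construction, there is an even function $F_0$ with $1_{[-1/2,1/2]}\le F_0\le1_{[-1,1]}$ and
$$F_0(y)=\int\cos(ty)\rho_0(t)dt,\qquad |\rho_0(t)|\le Ce^{-|t|^\vartheta}.$$
With $\xi$ standard normal, put $F(y)=\mathbb EF_0((y+\xi/8)/\sqrt M)$. Then
$$F(y)=\int\cos(ty)\rho(t)dt,\qquad \rho(t)=\sqrt M\rho_0(\sqrt Mt)e^{-t^2/128}.$$
Normal tail bounds give $F(y)\le2e^{-8y^2}$ for $y\ge2\sqrt M$, and $1-F(y)\le2e^{-2M}$ for $|y|\le\sqrt M/4$.

If $|t|\ge64S$, then $S|t|/2\le t^2/128$. If $|t|\le64S$ and $M$ is large, then $S|t|\le(\sqrt M|t|)^\vartheta$ by the choice of $\vartheta$. Consequently, for $b\le M/16$,
$$\int(1+bt^2)|t|e^{S|t|/2}|\rho(t)|dt\le CM^{-1/2}.$$
By (S.4), the operator $\mathsf T_b=1-F(\sqrt{\mathcal L+b})$ therefore satisfies
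$$\|\mathsf T_bg\|_V^2\le CM^{-1}D_1(g)+Ce^{-4M}\|g\|_V^2 .$$

*Step 3: iteration.* Since $\partial_i\mathsf T_b=\mathsf T_{b+\ell_i}\partial_i$,
$$\|\mathsf T_b^jg\|_V^2\le CM^{-1}\sum_i\ell_i\|\mathsf T_{b+\ell_i}^{j-1}\partial_ig\|_V^2+Ce^{-4M}\|\mathsf T_b^{j-1}g\|_V^2 .$$
Iterate from $j=k$ and $b=0$. All shifts stay at most $M/16$, and the lemma follows with $\Lambda(y)=1-\{1-F(\sqrt y)\}^k$. ∎

## S.2 Proofs of the results

### S.2.1 Proof of Theorem 1

Fix $u\in\mathcal U$. We have $\|v_j\|^2\le N_j^{2a+1}$. Since $\tau>a+1/2$ and $J\le N$, also $\sum_{j\le J}N_j\le CN$.

*Step 1: the anchors.* The splitting stops because $2a>1$. At lag $j$, the number of split cubes of volume $y$ is at most
$$\min(y^{-1},y^{2a-1}N_j^{2a})=N_j\min\{(N_jy)^{-1},(N_jy)^{2a-1}\}.$$
Summing over dyadic $y$ gives
$$\sum_{Q\in\mathcal P_j}\Big\{1+\log_+\frac1{N_j|Q|}\Big\}\le CN_j. \tag{S.5}$$
Thus $b_j\le CN_j$, and the patterns in Algorithm 1 have sum at most $CN\le N_-$ when $c_0$ is small.

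The anchor probability at lag $j$ is $b_j!\prod|Q'|\ge\prod(b_j|Q'|/e)$, with products over the marked cubes. By (S.5) and $b_j\log(N_j/b_j)\le N_j$, it is at least $e^{-CN_j}$. Hence $\pi\ge e^{-CN}$.

*Step 2: the residuals.* Fix admissible anchors. Put $\Sigma_j=\|v_j(Z_{t-j}-\tilde Z_j)\|$ and $\Sigma=\sum_j\Sigma_j$. We claim that, uniformly in the anchors,
$$\mathbb Ee^{6\Sigma}\le e^{CN}. \tag{S.6}$$

Under (H), the interpolation error on $Q$ is at most $C|Q|^{a-1/2}$. The stopping rule and (S.5) give $\Sigma_j^2\le CN_j^2$, so $\Sigma\le CN$.

Under (G), the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding bound the interpolation error of $z\in H^\alpha$ on $Q$ by $C|Q|^{a-1/2}|z|_{H^\alpha(Q)}$. The squared seminorms are superadditive over disjoint cubes. Therefore
$$\Sigma_j(z)\le C\sqrt{N_j}\|z_j\|_{H^\alpha},$$
and the seminorm $\Sigma$ is $C\sqrt N$-Lipschitz in Cameron–Martin directions. The same interpolation bound shows that, under $\gamma$, the error has variance at most $C|Q|^{2a-1}$ at each point of $Q$. So $\int\Sigma_j^2d\gamma\le CN_j^2$ and $\int\Sigma\,d\gamma\le CN$. Gaussian concentration and (S.1) prove (S.6).

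*Step 3: bias.* Given the fields and anchors, the $\Delta_{jl}$ are independent. They have mean $\delta_j=\langle v_j,Z_{t-j}-\tilde Z_j\rangle$ and second moment $\Sigma_j^2$. With $\delta=\sum_j\delta_j$, we have $|\delta|\le\Sigma$ and $\Delta_0+\delta=\langle u,X_t\rangle$.

The law of the anchors given $E_t$ does not depend on $\mathbf r$. Stationarity and the multinomial theorem therefore give
$$\sum_{\mathbf r}\mathbb E[U_t\Psi_t]=\mathbb E\Big[U_te^{\mathrm i\Delta_0}\sum_{l\le R}\frac{(\mathrm i\delta)^l}{l!}\ \Big|\ E_t\Big].$$
The Taylor remainder is at most $\Sigma^{R+1}/(R+1)!\le e^{-R+3\Sigma}$. Moreover $\mathbb EU_t^2\le N^C$, and $(U_t,X_t)$ is independent of the anchors. By (S.6), the display differs from its target by at most $e^{CN-R}$. This is at most $e^{-N}$ for large $C_1$.

To control the truncations, note that on $E_t$,
$$\pi|\Psi_t|\le e^RT_t,\qquad \mathbb E[T_t^2\mid\text{fields, anchors},U_t]\le\prod_{j:r_j>0}(1+\Sigma_j/r_j)^{2r_j}\le e^{2\Sigma}.$$
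The two truncations thus change each expectation by at most
$$e^R\Theta^{-1}\mathbb E[|U_t|T_t^2\mid E_t]+e^R\Theta^{-1}\mathbb EU_t^2\le e^{R+CN}/\Theta .$$
There are at most $2^{R+J}$ indices $\mathbf r$. For large $C_2$, the total bias is at most $2e^{-N}$.

*Step 4: fluctuations.* Each truncated summand is bounded by $e^{CN}$. For fixed sites, it is also $e^{CN}$-Lipschitz in the readings, uniformly in $u$. To see this, note three facts:

- the partial derivatives of $\pi\Psi_t$ in the $\Delta$'s are bounded by $e^RT_t$;
- those of $\log T_t$ are bounded by one;
- the $\Delta$'s are linear in the readings, with coefficients at most $N^C$.

Replace the fields by $Y^{(m)}$ and $Z^{(m)}$. Since the sites are uniform, (A2) shows that the expected largest change, among the averages sharing a pattern, is at most $e^{CN}m^{-\varrho}$. The algorithm uses at most $e^{CN}$ patterns.

After the replacement, each average has at least $ce^{N_-/2}$ independent summands, and there are at most $\exp(N^C)$ averages. Hoeffding's maximal inequality, followed by summation over $\mathbf r$, bounds the expected total fluctuation by
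$$e^{CN}\big(e^{-\varrho N_-/2}+e^{-N_-/4}\big).$$
Here $C$ does not depend on $c_0$. For small $c_0$ the bound is at most $Ce^{-N}$. ∎

### S.2.2 Proof of Theorem 2

Write $f=\mu_B$, which inherits the derivative bounds, and $x=\Pi X_0$. Let $M=c_1N$ and $h=M^{-a}$. We construct a measure $\nu$ on $\{\|u\|\le CM^{a+1/2}\}$, of variation at most $e^{CM}$, such that
$$\mathbb E\Big|f(x)-\int e^{\mathrm i\langle u,x\rangle}\nu(du)\Big|^2\le CM^{-\theta_\bullet}. \tag{S.7}$$
These constants do not depend on $c_1$ once $N$ is large.

This is enough. For small $c_1$, the frequencies are at most $N^{a+1/2}/2$ and the variation is at most $e^{N/4}$. Replacing $u$ by $\Pi u$ does not change the integral. Rounding its coordinates toward zero to the lattice changes the integral by at most $e^{-3N/4}\sqrt D\|x\|$. The theorem then follows from (S.2).

**Case (H).** Let $P_l$ project onto piecewise polynomials of degree less than $\alpha$ on dyadic cubes of side $2^{-l}$, with $P_{-1}=0$. Then $\|Z_t-P_lZ_t\|\le C2^{-l\beta}$.

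For each $(j,l)$ with $w_j2^{-l\alpha}\ge h$, take an orthonormal basis of the range of $P_l-P_{l-1}$ at lag $j$. Give its $O(2^{ld})$ vectors the width $\varsigma_i=w_j2^{-l\alpha}$. Index all these vectors by $I$, and let $x_I$ be the projection of $x$ onto their span.

The retained levels are those with $2^{ld}\le Mw_j^{1/a}$, and $\sum_jw_j^{1/a}<\infty$. Geometric summation gives, almost surely,
$$|I|+\sum_{I}\log\frac{\varsigma_i}h\le CM,\qquad \sum_I\frac{x_i^2}{\varsigma_i^2}\le CM,\qquad \|x-x_I\|^2\le CMh^2. \tag{S.8}$$
The last two bounds hold first for $X_0$. They pass to $x$ because $\|X_0-x\|\le Ch$ by (S.2).

Let $\eta\sim N(0,h^2\mathrm{Id})$ on that span, and put
$$f_1(x)=\sum_{l=1}^k(-1)^{l+1}\binom kl\sum_{j<k}\frac1{j!}\mathbb E_\eta\nabla^jf(x_I+l\eta)\big[(x-x_I)^{\otimes j}\big].$$
Taylor's theorem and the bound for a $k$-th difference give
$$|f(x)-f_1(x)|\le C\|x-x_I\|^k+C\mathbb E\|\eta\|^k\le CM^{-\theta_H/2}.$$

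The vector $x-x_I$ ranges over a space of dimension at most $D$. In an orthonormal basis of that space, $f_1$ is a sum of at most $CD^k\le e^M$ terms. Each is a monomial of degree less than $k$ times a Gaussian convolution of a bounded function of $x_I$. The convolution is entire, and is bounded by $Ce^{|y|^2/(2h^2)}$ at $x_I+\mathrm iy$.

Give the variables of the monomial the width $h$. Then Lemma 1 applies to each term, and $W(x)\le CM$ by (S.8). For large $A$, the errors sum to at most $e^{-M}$. This proves (S.7).

**Case (G).** *Step 1: coordinates.* Diagonalize the covariance of $x$ under $\gamma$, writing $x=\sum_i\sqrt{\lambda_i}\xi_ie_i$. The embedding $H^\alpha\to L^2$ has singular values $O(l^{-a})$. By the min–max principle,
$$\sum_i\log(1+\lambda_i/h^2)\le\sum_{j,l}\log(1+Cw_j^2l^{-2a}M^{2a})\le CM. \tag{S.9}$$

Apply (S.1) to $e^{\xi_i^2/8}$. Jensen's inequality gives $\mathbb E\xi_i^2\le CJ$ under the true law. We may therefore discard the coordinates with $\lambda_i<N^{-\theta_G-1}/D$, at a mean square cost of $CN^{-\theta_G}$.

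Let $p$ coordinates remain, and integrate the rest of the field out of $e^V$. The law of $\xi\in\mathbb R^p$ is then at most $e^V\gamma_p$, for a new $C\sqrt J$-Lipschitz function $V$ with $\int e^Vd\gamma_p\le L$. For large $N$, the argument for (S.1) gives
$$\|F\|_V\le e^M\|F\|_{L^4(\gamma_p)}. \tag{S.10}$$

*Step 2: smoothing.* Put $g(\xi)=f(\sum_{i\le p}\sqrt{\lambda_i}\xi_ie_i)$ and $\ell_i=\log(1+h^2/\lambda_i)$. Then $\ell_i\le C\log N$. So $\Gamma(V,V)\le CJ\log N\le M^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and large $N$.

Since $\ell_i\lambda_i\le h^2$, the Hilbert–Schmidt bounds give $D_j(g)\le Ch^{2j}$. Lemma 2 yields
$$\|g-\Lambda(\mathcal L)g\|_V^2\le CM^{-\theta_G}.$$
Also, by (S.9),
$$\sum_\kappa e^{-\ell\cdot\kappa}=\prod_i(1+\lambda_i/h^2)\le e^{CM}. \tag{S.11}$$

*Step 3: finitely many terms.* Let $I=\{i:\lambda_i>h^2\}$, so $|I|\le CM$. Put $\chi=\chi_r(\sum_I\xi_i^2)$ with $r=\lceil C_3M\rceil$. For large $C_3$, (S.3) and (S.10) give $\|g(1-\chi)\|_V\le e^{-M}$. As $0\le\chi\le1$, it suffices to approximate
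$$\chi\Lambda(\mathcal L)g=\sum_\kappa\Lambda(\ell\cdot\kappa)g_\kappa\,\chi H_\kappa,$$
where the Hermite coefficients satisfy $|g_\kappa|\le L$.

For $i\in I$ we use the inequality $|H_j(\xi)|\le e^{\xi^2/4}$ (Indritz, 1961). For $i\notin I$ we use hypercontractivity, $\|H_j\|_{L^8}\le7^{j/2}$, together with $\ell_i\ge\log2$. With (S.3), these give
$$\|\chi H_\kappa\|_{L^8(\gamma_p)}\le2^re^{2\ell\cdot\kappa}. \tag{S.12}$$
By (S.10)–(S.12) and the decay of $\Lambda$, the terms with $\ell\cdot\kappa>C_4M$ contribute at most $e^{-M}$ in $\|\cdot\|_V$ when $C_4$ is large. By (S.11), at most $e^{CM}$ terms remain.

*Step 4: Fourier representation.* Each remaining term depends only on the coordinates in $I\cup\operatorname{supp}\kappa$, of which there are at most $CM$. Give them the widths $\varsigma_i=\max(\sqrt{\lambda_i},h)$. By (S.9), $\sum_i\log(\varsigma_i/h)\le CM$. We claim that, for real $x,y$,
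$$\big|H_j((x+\mathrm iy)/\sqrt{\lambda_i})\big|\le\exp\Big\{2j\ell_i+\frac{x^2}{4\varsigma_i^2}+\frac{y^2}{4h^2}\Big\}. \tag{S.13}$$

To prove this, use $|H_j^{(l)}(\xi)|\le j^{l/2}e^{\xi^2/4}$. For $i\in I$, expansion about $x/\sqrt{\lambda_i}$ gives the bound
$$\exp\{x^2/(4\lambda_i)+|y|\sqrt{j/\lambda_i}\},$$
and $h^2/\lambda_i\le2\ell_i$. For $i\notin I$, expansion about zero gives the bound
$$(h^2/\lambda_i)^{j/2}\exp\{\sqrt j\,|x+\mathrm iy|/h\},$$
and $\ell_i\ge\log2$. In both cases, $st\le s^2+t^2/4$ completes the proof of (S.13).

By (S.3) and (S.13), Lemma 1 applies to each remaining $\chi H_\kappa$, as a function of the variables $x_i=\sqrt{\lambda_i}\xi_i$. Its $W$ is at most a sum of $CM$ of the $\xi_i^2$. Hence (S.12) and Hölder's inequality give $\|\chi H_\kappa e^{W/32}\|_{L^4(\gamma_p)}\le e^{CM}$. For large $A$, (S.10) shows that the errors sum to at most $e^{-M}$. This proves (S.7). ∎

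### S.2.3 Proof of Theorem 3

For bounded $N_-$ the claim is trivial. Otherwise, the population version of (3) is
$$\mathbb E|q(X_0)-\mu_B(X_0)|^2-\mathbb E\mu_B(X_0)^2.$$
Uniformly over $\mathcal Q$, it differs from (3) by at most $3e^{N/2}$ times the maximum in Theorem 1. Theorems 1 and 2 give
$$\mathbb E|\hat q_B(X^*)-\mu_B(X^*)|^2\le CN^{-\theta_\bullet}+Ce^{-N/2}.$$
Taking real parts and truncating cannot increase the error. Average over $B$ and use (S.2). ∎

### S.2.4 Proof of Theorem 4

*Step 1: the fields.* For an integer $K$, take $4K$ rescaled copies $\psi_i$ of a smooth bump with integral zero. Give them disjoint supports of diameter $\asymp K^{-1/d}$, and normalize so that $\|\psi_i\|=K^{-a}$. Scaling, with interpolation for noninteger orders, gives
$$\Big\|\sum_i\xi_i\psi_i\Big\|_{H^\alpha}\le C|\xi|_2,\qquad \Big\|\sum_i\xi_i\psi_i\Big\|_{C^\beta}\le C|\xi|_\infty .$$
The coordinate map $\xi(z)=(K^{2a}\langle z,\psi_i\rangle)_i$ has norm $K^a$ and annihilates constants.

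For large $K$, we construct a centered random vector $\xi\in\mathbb R^{4K}$ and smooth functions $g_i$ with disjoint supports. For signs $\omega_i$, write $f_\omega=\sum_i\omega_ig_i$. The required properties are:

- **(P1)** $\sum_i\mathbb Eg_i(\xi)^2\ge c$, and $\mathbb P(g_i(\xi)\ne0)\le e^{-cK}$ for every $i$.
- **(P2)** For every set $A$ of at most $cK$ coordinates, the law of $(\xi_A,f_\omega(\xi))$ does not depend on $\omega$.
- **(P3)** For $0\le j\le k$, the derivative $\nabla^jf_\omega$ has operator norm at most $CK^{-j/2}$ in case (H), and Hilbert–Schmidt norm at most $CK^{j/2}$ in case (G).

*Step 2: case (H).* For small $c$, at most $2^{K/2}$ vectors in $\mathbb F_2^{4K}$ have weight at most $cK$. Draw $2K$ independent uniform vectors. Let $\mathcal C_1$ be their span, and $\mathcal C_0$ the span of the first $K$.

The probability that some nontrivial combination has weight at most $cK$ is at most $2^{-3K/2}$. The probability that some nonzero vector of such weight is orthogonal to $\mathcal C_0$ is at most $2^{-K/2}$. Fix a draw for which neither event occurs. Under the uniform law on any coset of $\mathcal C_0$, every set of at most $cK$ coordinates is then uniform.

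Identify bits with signs, and let $\xi$ be uniform on $\mathcal C_1$. Pair the $2^K$ cosets of $\mathcal C_0$ in $\mathcal C_1$. Let $g_i$ be a sum of smooth radial bumps of radius $\sqrt{cK}$, centered at the points of the $i$-th pair. The bumps have height $1$ on one coset and $-1$ on the other. Distinct codewords are more than $2\sqrt{cK}$ apart, so the bumps are disjoint. Properties (P1) and (P3) follow. Property (P2) holds because $f_\omega(\xi)$ is a fair sign independent of $\xi_A$.

*Step 3: case (G).* Let $\xi$ be standard Gaussian, and put $y=(\xi_{K+1},\dots,\xi_{2K})$. Let $t=\sqrt K/4$ and $H=\lfloor1/(16\bar\Phi(t))\rfloor$, so $H\le e^{K/16}$. For $v_1,\dots,v_H\in\mathbb R^K$, define
$$p_i(y)=\frac{e^{v_i\cdot y}}{e^{2t^2}/4+\sum_le^{v_l\cdot y}} .$$

Draw the $v_i$ as independent standard Gaussian vectors, and fix $y$ with $|y|\ge2t$. The variables $G_l=v_l\cdot y/|y|$ are iid standard normal, and
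$$\mathbb E\min(1,e^{2t(G_l-t)})=2\bar\Phi(t).$$
By Markov's inequality, the sum of these minima over $l\ne i$ is at most $1/4$ with probability at least $1/2$. If also $G_i>t$, then $p_i(y)\ge2/3$. These events are disjoint in $i$, so
$$\mathbb P\Big(\max_ip_i(y)\ge2/3\Big)\ge H\bar\Phi(t)/2\ge1/64 .$$
Both $|y|\ge2t$ and $\max_i|v_i|\le2\sqrt K$ have probability tending to one. We can thus fix vectors with $|v_i|\le2\sqrt K$ for which $\max_ip_i(y)\ge2/3$ with probability at least $1/100$ over $y$.

Let $\Upsilon$ be a smooth step, equal to zero below $0.6$ and to one above $2/3$. Set
$$g_i(\xi)=\Upsilon(p_i(y))\cos\Big(2\pi\sum_{l\le K}\Phi(\xi_l)\Big).$$
The supports are disjoint. If $g_i\ne0$, then $v_i\cdot y>K/8-\log4$, which gives (P1).

If $A$ omits one of the first $K$ coordinates, then the angle is uniform modulo $2\pi$ given $(\xi_A,y)$. This gives (P2).

The derivatives of $\log p_i-v_i\cdot y$ are, up to sign, cumulant tensors of a law supported on the ball of radius $2\sqrt K$. So the derivatives of $\log p_i$ of order $j\ge1$ have Hilbert–Schmidt norm at most $CK^{j/2}$. Those of the angle are diagonal, with norm at most $C\sqrt K$. The chain rule gives (P3).

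*Step 4: proof of (i).* Take $K=\lceil CN\rceil$ with $C$ large, and $\delta=cK^{-\theta_\bullet/2}$. Let $\xi_t$ be iid copies of $\xi$. Let $\varepsilon_t$ be independent fair signs in case (H), and independent standard normals in case (G). Put
$$Z_t=\sum_i\xi_{t,i}\psi_i,\qquad Y_t(s)=W_t:=\delta f_\omega(\xi_{t-1})+\varepsilon_t .$$
Then $\mu(x,s)=\delta f_\omega(\xi(x_1))$, and (P3) shows that the model lies in $\mathcal M_\bullet$. Give $\omega$ the uniform prior.

We enlarge the data. At time $t$, each reading reveals the coordinate $\xi_{t,i}$ whose bump contains the site, if there is one. If $n_t\ge N$, all of $\xi_t$ is revealed. Afterwards $W_{t+1}$ is revealed.

If $n_t<N\le cK$, the conditional law of this step does not depend on $\omega$. This follows from (P2) even for adaptive sites. Indeed, given the past and any randomization, the event that exactly the coordinates $A$ are inspected is determined by $\xi_A$, as is the transcript on that event.

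If $n_t\ge N$, flipping $\omega_i$ changes the conditional law by at most $e^{-cK}$ in total variation, by (P1). There are at most $e^N$ such times. Neighboring sign vectors thus give data laws within total variation distance $e^{N-cK}\le1/4$.

On the support of $g_i$, every real $z$ satisfies $(z-\delta g_i)^2+(z+\delta g_i)^2\ge2\delta^2g_i^2$. The coordinates $\xi^*_{-1}$ of the first test lag are independent of the data. The other test lags carry no information about $\omega$. Summing over the disjoint supports, as in Assouad's lemma, bounds the average risk below by
$$\tfrac12\delta^2\sum_i\mathbb Eg_i(\xi)^2\ge cN^{-\theta_\bullet}. \tag{S.14}$$

*Step 5: proof of (ii).* Take instead $Y_t=Z_t=\sum_i\xi_{t,i}\psi_i+W_t$. The mean function is unchanged, because $\xi(\cdot)$ annihilates constants. Assumptions (A1), (A2) and, in its case, (H) are immediate.

In case (G), the innovation covariance satisfies $\mathsf C1=1$, so $\mu(x,\cdot)=\mathsf C\mu(x,\cdot)$. The proof of Proposition 1(iii), which does not use (5), gives the domination with constants independent of $K$.

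The enlarged data still determine the readings. Apart from $\xi^*_{-1}$, the first $e^N$ test lags are determined by at most $e^N$ pairs $(\xi^*_{-j-1},W^*_{-j})$. These pairs are independent of $\xi^*_{-1}$. Adding them to the data raises the total variation bound to at most $1/2$, so (S.14) still holds.

*Step 6: proof of (iii).* Take $K=p$. At least $p$ bumps avoid all stations. In case (H), let $\psi$ be the sum of $p$ of them, and let the $\xi_t$ be iid fair signs. In case (G), let $\psi$ be one of them, and let the $\xi_t$ be iid standard normal. Set
$$Z_t=\xi_t\psi,\qquad \mu_\pm(x,s)=\pm\sin\langle x_1,\psi/\|\psi\|\rangle,\qquad Y_t=\mu_\pm(X_t,\cdot)+\varepsilon_t .$$
All readings of $Z$ vanish, and by symmetry both signs give the same law of $Y$. The risk under one of them is therefore at least $\mathbb E\sin^2(\xi_0\|\psi\|)\ge c\|\psi\|^2$. Finally, $\|\psi\|^2$ equals $p^{1-2a}$ in case (H) and $p^{-2a}$ in case (G). ∎

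### S.2.5 Proof of Theorem 5

By Markov's inequality, $\mathbb P(N_+>N_n+1)\le e^{-1}$. Use the prior of Theorem 4(i) with $N=N_n+1$, and condition on the counts. This gives the lower bounds.

For the upper bounds, we may assume that $N_n$ is large. Put $K=\lfloor(N_n-1)/4\rfloor$. The definition of $N_n$ and (4) give
$$e^K\le n^{1/4},\qquad \bar\nu(K)^4\ge\bar\nu(4K)\ge1/n.$$
By (4) again, a pattern of order $K$ occurs at a given time with probability
$$\prod_j\bar\nu(K_j)\ge\bar\nu(K)\ge n^{-1/4}.$$
There are at most $4^K$ patterns and $\lfloor n/(K+1)\rfloor$ disjoint windows. Chernoff's inequality shows that, with probability at least $1-C/n$, every pattern of order $K$ occurs at least $e^K$ times. Then $N_-\ge K$. Apply Theorem 3 conditionally on this event, and use the bound $4L^2$ on its complement.

On the same event, $\max_tn_t\ge K$. Conversely, if $N_n\le\frac14\log n$, then
$$\mathbb P\Big(\max_tn_t\ge2N_n\Big)\le n\bar\nu(N_n)^2\le n^{-1/2}.$$
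Together with $N_n\le1+\log n$, this proves the last assertion. ∎

### S.2.6 Proof of Proposition 1

(i) Let $Y'$ be the solution obtained by replacing the innovations at times $t\le0$ with independent copies. Put $d_m=\sup_{t\ge m}\mathbb E\|Y_t-Y_t'\|$. By (5),
$$d_{2m}\le\Big(\kappa_0\sum_jw_j\Big)d_m+Cm^{1-\tau}.$$
So $d_m$ decays polynomially, and Jensen's inequality gives (A2).

(ii) This follows from (1), since $C^\beta$ is an algebra.

(iii) Let $\gamma$ be the law of $J$ independent innovations, and condition on the past before a block of length $J$. By the Cameron–Martin formula, the block $z=(z_1,\dots,z_J)$ has log-density
$$\sum_{t\le J}\Big\{\langle b_t,z_t\rangle-\tfrac12\langle b_t,\mathsf Cb_t\rangle\Big\}$$
with respect to $\gamma$. Here $b_t$ is $b$ evaluated at the history before time $t$. The map $z\mapsto(b_t)_{t\le J}$ has norm at most $C\sqrt J$. It is $C$-Lipschitz because $\sum_jw_j^2<\infty$. Hence the log-density $V_0$ satisfies
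$$V_0(z)\le C\sqrt J\|z\|,\qquad V_0(z')-V_0(z)\le C(\sqrt J+\|z\|)\|z'-z\| .$$
Both inequalities survive averaging the density over the past, so they also hold for the unconditional log-density. For that version of $V_0$, define
$$V(z)=\sup_{z'}\big\{V_0(z')-C(1+A)\sqrt J\|z-z'\|\big\}.$$
Then $V\ge V_0$, and $V$ is $C(1+A)\sqrt J$-Lipschitz. Moreover $V=V_0$ on $\{\|z\|\le A\sqrt J\}$, and $V(z)\le C\sqrt J\|z\|$ everywhere.

By Fernique's theorem and independence, $\int e^{c\|z\|^2}d\gamma\le e^{CJ}$ for small $c$. For large $A$ it follows that
$$\int e^Vd\gamma\le1+e^{CJ-cA^2J/2}\le2 .$$
This is the domination required in (G). ∎
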